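# STABILITY AND ABSENCE OF CYCLES FORCE A BREGMAN FUNCTION: CONTINUOUS RELAXATION AND PROXIMAL METHODS IN DIMENSION AT LEAST THREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for proximal point and relaxation methods usually rest on a Bregman distance that decreases along the iterates. We prove a converse. On an open convex subset of $\mathbb R^d$, $d\ge3$, consider any continuous rule that moves the current point towards a half-space containing the solutions. The rule is stable and has no cycle on strictly feasible systems if and only if it is Fejér monotone for the Bregman distance of an essentially unique Bregman function. Neither differentiability nor a Lyapunov function is assumed. On the whole space, every step of such a rule is a mirror step. We prove the corresponding theorem for proximal point algorithms with a continuous kernel in Banach spaces of dimension at least three, applied to varying maximal monotone operators with a common zero. Both theorems fail in dimension two.

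2020 *Mathematics Subject Classification.* Primary 47H05, 47J25; Secondary 52A41, 90C25.

*Key words and phrases.* Bregman function, converse Lyapunov theorem, Fejér monotonicity, maximal monotone operator, proximal point algorithm, relaxation method.

## 1. Introduction

The proximal point algorithm of Martinet [17] and Rockafellar [21] finds a zero of a maximal monotone operator $T$ in a Hilbert space by iterating the resolvents $(I+r_kT)^{-1}$. In other geometries one replaces $I$ by the gradient of a Bregman function $g$ [4, 6, 10, 12]. Kohsaka and Takahashi [15] combined this resolvent with the convex combination of Censor and Reich [9]. One of their two algorithms in reflexive Banach spaces is

$$0\in\nabla g(y_k)-\nabla g(x_k)+r_kTy_k,\qquad \nabla g(x_{k+1})=\alpha_k\nabla g(x_k)+(1-\alpha_k)\nabla g(y_k). \tag{1}$$

Its analysis starts from the inequality

$$D(z,x_{k+1})\le D(z,x_k)\qquad(z\in T^{-1}0), \tag{2}$$

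where $D$ is the Bregman distance of $g$.

Many other regularizations have been proposed. They have the form

$$0\in K(x_{k+1},x_k)+r_kTx_{k+1}. \tag{3}$$

The kernel $K(y,x)$ may be the derivative of a proximal distance [3], a difference $F(y)-F(x)$ with $F$ monotone [5, 7], or a function of $y-x$ [16]. Auslander and Teboulle [3] postulate an auxiliary distance to play the part of $D$. Bauschke, Wang and Yao [5, Remark 9.9] identify the lack of such a function as the obstacle to a general theory.

Inequality (2) uses very little about $T$. A pair $(y,w)\in T$ with $w\ne0$ shows that the zeros lie in the half-space $\{z:\langle z-y,w\rangle\le0\}$, and the algorithm moves towards that half-space. The relaxation methods of Agmon [1] and Motzkin and Schoenberg [19] and the hybrid method of Solodov and Svaiter [23] work in the same way. One may therefore ask a general question. Is there a well-behaved way of moving towards half-spaces that no Bregman function explains?

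The closest earlier results assume much of the structure. Kakutani's theorem [14] on contractive projections concerns norms. Csiszár [11] obtains separable Bregman distances from axioms that include locality and transitivity. Alvarez, Bolte and Brahic [2, Theorem 3.1] show that a $C^1$ Riemannian metric is Hessian if and only if all the vector fields $x\mapsto x-z$ are gradients for it.

We show that in dimension at least three the answer is no, if well-behaved means continuous, stable and free of cycles. Stability means that the iterates stay in a compact part of the domain, and stay near a solution when they start near it, locally uniformly in the data.

For relaxation methods on an open convex subset of $\mathbb R^d$, stability and absence of cycles are equivalent to the existence of a Bregman function satisfying (2) (Theorem 4.2). On the whole space the method is then forced to be a mirror method in the sense of [20] (Corollary 4.3). For (3) in a Banach space, the corresponding conditions are equivalent to the Auslander–Teboulle inequality with a Bregman distance, up to a positive factor (Theorem 5.1). On the whole space this forces the form of both formulas in (1), apart from their scalar parameters (Corollary 5.3).

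In the results on (3) the operator may change from step to step while keeping a common zero. We make no claim about kernels tested only on one fixed operator at a time.

Since nothing is assumed differentiable, the proof is topological. We order the points according to which can be reached from which when $z$ is a solution. By rotating half-spaces about an axis, we show that the comparison of two points is governed by an affine function of $z$. This recalls the flat bisectors of Busemann [8]. We then scale these affine functions so that they become differences of tangent functions of one convex function. One step of the scaling is a Desargues-type argument of the kind used by Gilboa and Schmeidler [13], and the last step is Savage's representation of proper scoring rules [22].

Section 2 contains definitions, and Section 3 constructs the Bregman function. Sections 4 and 5 treat relaxation and proximal methods. Section 6 gives applications to generalized projections and to Lyapunov functions. Section 7 gives the counterexample in dimension two.

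## 2. Preliminaries

Throughout, $C$ is a nonempty open convex subset of a real Banach space $E$, and $\langle x,x^*\rangle$ is the duality pairing. In $\mathbb R^d$ the pairing is the scalar product and $|\cdot|$ is the Euclidean norm. For $x\ne y$, the open segment between them is $(x,y)$. If $g:C\to\mathbb R$ is convex and Gâteaux differentiable, put

$$D(z,x)=g(z)-g(x)-\langle z-x,\nabla g(x)\rangle .$$

**Definition 2.1.** A *Bregman function on $C$* is a continuous, strictly convex, Gâteaux differentiable function $g:C\to\mathbb R$ such that $\{x\in C\cap L:D(z,x)\le r\}$ is compact for all $z\in C$, all $r>0$ and all finite-dimensional subspaces $L$.

For $C=E=\mathbb R^d$ this is [15, Definition 2.1]. For infinite dimensions see Remark 5.2. We have

$$D(z,x)-D(z,y)=D(y,x)+\langle z-y,\nabla g(y)-\nabla g(x)\rangle. \tag{4}$$

For $x\ne y$, this is an affine function of $z$ which is positive at $y$ and negative at $x$. It also follows from (4) that $D(z,\cdot)$ increases along rays from $z$. In finite dimensions $D$ is continuous.

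We write a closed half-space of $\mathbb R^d$ as $H=H(n,t)=\{z:\langle z,n\rangle\ge t\}$ with $|n|=1$, and topologize half-spaces by $(n,t)$.

**Definition 2.2.** A *relaxation method* on $C\subset\mathbb R^d$ assigns a set $M(x,H)\subset C$ to each $x\in C$ and each closed half-space $H$ meeting $C$. We require that $M$ have a jointly continuous selection $R_Hx\in M(x,H)$ such that

$$R_Hx=x\quad(x\in H),\qquad \operatorname{dist}(R_Hx,H)<\operatorname{dist}(x,H)\quad(x\notin H).$$

An *orbit for $z\in C$* is a finite or infinite sequence with $x_{k+1}\in M(x_k,H_k)$ and $z\in\operatorname{int}H_k$ for all $k$.

Both under-relaxation and over-relaxation are allowed. The sets $M(x,H)$ accommodate free parameters such as $\alpha_k$.

**Definition 2.3.** The orbits are *acyclic* if, for each $z\in C$, every periodic orbit for $z$ is constant. They are *stable* if the following holds. Whenever $z_k\to z$ and $x_k\to x$ in $C$, and $y_k$ lies on an orbit for $z_k$ starting at $x_k$, the sequence $\{y_k\}$ lies in a compact subset of $C$, and $y_k\to z$ if $x=z$.

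**Lemma 2.4.** *Let $g$ be a Bregman function on $C\subset\mathbb R^d$. If, for each $z$, the function $D(z,\cdot)$ does not increase along orbits for $z$, then the orbits are stable.*

*Proof.* With the notation of Definition 2.3, take $r>\sup_kD(z_k,x_k)$ and let $P=\{w\in C:D(z,w)\le r+1\}$. For large $k$ we have $z_k\in P$ and $|D(z_k,\cdot)-D(z,\cdot)|<1$ on the compact set $P$. If $y_k\notin P$, the segment $[z_k,y_k]$ contains a point $w$ with $D(z,w)=r+1$. Then $r<D(z_k,w)\le D(z_k,y_k)<r$, which is impossible. So $y_k\in P$ for large $k$. Every cluster point $y$ satisfies $D(z,y)\le D(z,x)$, which gives the last requirement. □

We use three classical results.

* **Brouwer's theorem.** A continuous mapping $f$ from the closed unit ball into $\mathbb R^d$, with $\langle f(n),n\rangle>0$ for $|n|=1$, has a zero.
* **The KKM lemma.** Let $\pi$ map a nonempty set $Z$ into a compact convex set $Y\subset\mathbb R^d$, and let $F_z\subset Y$ be closed for $z\in Z$. If $\operatorname{conv}\{\pi(z_1),\dots,\pi(z_m)\}\subset\bigcup_iF_{z_i}$ for every finite choice of $z_i$, then $\bigcap_zF_z\ne\emptyset$.
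* **Stiemke's lemma.** Suppose that finitely many linear functionals all vanish wherever they are all nonnegative. Then some combination of them with strictly positive coefficients is zero.

We also need an elementary estimate. Let $n,n'$ be unit vectors of a Euclidean space and let $r,\tau>0$. If no $z$ with $|z-x|\le r$ satisfies both $\langle z-x,n\rangle\ge\tau$ and $\langle z-x,n'\rangle\ge\tau$, then

$$|n+n'|<2\tau/r. \tag{5}$$

To see this when $n+n'\ne0$, take $z=x+r(n+n')/|n+n'|$.

## 3. Lemmas

In this section $C\subset\mathbb R^d$ with $d\ge3$, and a relation $\succ_z$ on $C$ is given for each $z\in C$. One may read $y\succ_zx$ as "$y$ can be reached from $x$ when $z$ is a solution."

Write $y\gg_zx$ if $y'\succ_{z'}x'$ for all $(z',x',y')$ near $(z,x,y)$, and put

$$A(y,x)=\{z\in C:y\gg_zx\}.$$

For $x\ne y$, let $N(x,y)$ be the set of unit vectors $n$ such that $y\succ_zx$ for all $z\in C$ with $\langle z-y,n\rangle>0$. We assume the following.

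**(O1)** Each $\succ_z$ is transitive and irreflexive.

**(O2)** If $z_k\to z$ and $x_k\to x$ in $C$ and $y_k\succ_{z_k}x_k$, then $\{y_k\}$ lies in a compact subset of $C$, and $y_k\to z$ if $x=z$.

**(O3)** For $x\ne y$ the set $N(x,y)$ is nonempty. If $z\in C$ and $\langle z-y,n\rangle>0$ for all $n\in N(x,y)$, then $y\gg_zx$.

The relation $\gg_z$ is transitive, irreflexive and open in $(z,x,y)$. In particular $A(y,x)$ and $A(x,y)$ are disjoint open sets.

**Lemma 3.1.**

(a) *If $x\ne y$, then $y\notin\operatorname{conv}(\{x\}\cup A(x,y))$.*

(b) *If $x,z\in C$ and $y\in(x,z)$, then $y\gg_zx$.*

(c) *Let $L$ be an affine subspace, $Q\subset C\cap L$ a compact set and $\varepsilon>0$. There is $\delta>0$ with the following property. For $x,y\in Q$ with $0<|x-y|<\delta$, there is a unit vector $n$ parallel to $L$ such that, for $z\in Q$,*

$$\langle z-x,n\rangle\ge\varepsilon\ \Rightarrow\ y\gg_zx,\qquad \langle z-x,n\rangle\le-\varepsilon\ \Rightarrow\ x\gg_zy.$$

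*Proof.* Every $m\in N(x,y)$ satisfies

$$\langle y-x,m\rangle>0. \tag{6}$$

Otherwise $y\succ_{z_k}x$ for $z_k=x+m/k$ and large $k$, and (O2) gives $y=x$. The open set $A(x,y)$ misses $\{z:\langle z-y,m\rangle>0\}$. So it lies, together with $x$, in $\{z:\langle z-y,m\rangle<0\}$. This proves (a). Part (b) follows from (6) and (O3).

For (c), choose $r>0$ so that the closed $r$-neighborhood of $Q$ lies in $C$. Choose $\delta$ with $\delta+4\delta\operatorname{diam}Q/r<\varepsilon$. For $m\in N(x,y)\cup N(y,x)$, let $m_L$ be the normalized orthogonal projection of $m$ onto the direction space of $L$. It is defined because of (6).

If $m\in N(x,y)$ and $m'\in N(y,x)$, then (O1) and (5), applied in $L$, give $|m_L+m'_L|<2\delta/r$. Let $n$ be one of the vectors $m_L$ with $m\in N(x,y)$. Then all these vectors are within $4\delta/r$ of $n$, and all the $m'_L$ are within $2\delta/r$ of $-n$.

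Hence $\langle z-x,n\rangle\ge\varepsilon$ implies $\langle z-y,m\rangle>0$ for all $m\in N(x,y)$. Likewise $\langle z-x,n\rangle\le-\varepsilon$ implies $\langle z-x,m'\rangle>0$ for all $m'\in N(y,x)$. Now apply (O3). □

The next lemma rotates a point about an axis. Let $L$ be an affine subspace of dimension two or three, and let $\ell\subset L$ be an affine subspace of codimension two in $L$ that meets $C$. Thus $\ell$ is a point or a line. Given $p\in(C\cap L)\setminus\ell$, measure the angle $\varphi$ about $\ell$, in either orientation, so that $\varphi(p)=0$. For $0<\beta<\pi$ define the wedges

$$W^+=\{z\in(C\cap L)\setminus\ell:\beta<\varphi(z)<\pi\},$$
$$W^-=\{z\in(C\cap L)\setminus\ell:\beta+\pi<\varphi(z)<2\pi\}.$$

**Lemma 3.2.** *There is $p'\in(C\cap L)\setminus\ell$ with $\varphi(p')=\beta$ such that $W^+\subset A(p',p)$ and $W^-\subset A(p,p')$.*

*Proof.* We work in $L$, with the origin on $\ell$. Let $\rho(x)=\operatorname{dist}(x,\ell)$, and let $\nu(\theta)$ be the unit vector for which $\langle z,\nu(\theta)\rangle=\rho(z)\sin(\varphi(z)-\theta)$. For $0\le\theta\le\beta$, this expression is positive on $W^+$ and negative on $W^-$.

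Fix $z_*\in W^+$. By (O2), some compact set $Q_0\subset C\cap L$ contains $p$ and all $y\in L$ with $y\succ_{z_*}p$. Choose $r>0$ so that the closed $r$-neighborhood of $Q_0$ in $L$ lies in $C$.

*One step.* Let $Q\subset C\cap L$ be a compact convex set containing this neighborhood, and let $\varepsilon>0$. We claim that there is $\gamma>0$ with the following property. If $x\in Q_0\setminus\ell$ has angle $\theta$ and $0<\theta'-\theta<\gamma$, then some $y\in Q\setminus\ell$ has angle $\theta'$, satisfies $|y-x|<\varepsilon$, and satisfies, for $z\in Q$,

$$\langle z,\nu(\theta')\rangle\ge\varepsilon\ \Rightarrow\ y\gg_zx,\qquad \langle z,\nu(\theta')\rangle\le-\varepsilon\ \Rightarrow\ x\gg_zy. \tag{7}$$

Take $0<\tau<r/2$ with $2\tau+4\tau\operatorname{diam}Q/r\le\varepsilon$. Let $\delta$ be given by Lemma 3.1(c) for $Q$ and $\tau$. Put $\nu=\nu(\theta')$ and $h=-\langle x,\nu\rangle$. For small $\gamma$ we have $0<h\le\gamma\rho(x)<\tau$, so the set $Z=\{z\in Q:\langle z,\nu\rangle\ge\tau\}$ is nonempty.

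For $z\in Z$, let $\pi(z)$ be the point of $[x,z]$ at which $\langle\cdot,\nu\rangle$ vanishes. Let $Y$ be the closed convex hull of $\pi(Z)$, and put $F_z=\{y\in Y:z\notin A(x,y)\}$. These sets are closed, and they satisfy the KKM condition by Lemma 3.1(a). Take $y\in\bigcap_zF_z$. Then

$$0<|y-x|\le\gamma\rho(x)\operatorname{diam}Q/\tau .$$

For small $\gamma$, chosen independently of $x$, this is less than $\min\{\rho(x),\varepsilon,\delta\}$. In particular $y\notin\ell$, and its angle is $\theta'$ rather than $\theta'+\pi$.

Let $n$ be given by Lemma 3.1(c). Since $Z$ misses $A(x,y)$, no $z\in Q$ satisfies both $\langle z-x,\nu\rangle\ge2\tau$ and $\langle z-x,-n\rangle\ge2\tau$. By (5), $|\nu-n|<4\tau/r$. Hence

$$|\langle z-x,n\rangle-\langle z,\nu\rangle|\le\tau+4\tau\operatorname{diam}Q/r\le\varepsilon-\tau\qquad(z\in Q),$$

and (7) follows.

*Passage to the limit.* Apply the claim with $\varepsilon=1/k$ and with increasing sets $Q_k\ni z_*$ that exhaust $C\cap L$. For large $k$, each step satisfies $y\gg_{z_*}x$. So a chain starting at $p$ stays in $Q_0$, and the step can be repeated. We obtain a finite chain from $p$ to a point $p_k$ of angle $\beta$, with steps shorter than $1/k$.

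For each $z\in W^+$, the chain is increasing for $\gg_z$ when $k$ is large. For each $z\in W^-$, it is decreasing when $k$ is large. Pass to a subsequence with $p_k\to p'\in Q_0$. Either $p'\in\ell$ or $\varphi(p')=\beta$, so $p'\ne p$.

Fix $z\in W^+$ and a closed ball $B\subset W^+$ of $L$ with center $z$ and radius $s$. Let $\delta$ be given by Lemma 3.1(c) for $Q_0\cup B$ and $s/2$. Since the steps tend to zero, a further subsequence of the chains contains points $w_k\to w$ with $0<|w-p'|<\delta$.

For each $u\in B$ we have $p_k\gg_uw_k$ for large $k$. By openness, $w\gg_up'$ is impossible. Let $n$ be given by Lemma 3.1(c) for $x=w$ and $y=p'$. Taking $u=z-sn$, we get $\langle u-w,n\rangle>-s/2$, that is, $\langle z-w,n\rangle>s/2$. Hence $p'\gg_zw$. Therefore $p'\gg_zw_k$ for large $k$, and $p'\gg_zp$ by transitivity.

The same argument with the relations reversed gives $p\gg_zp'$ for $z\in W^-$. If $p'$ belonged to $\ell$, we could let $z\in W^-$ tend to $p'$, and (O2) would give $p=p'$. So $p'\notin\ell$. □

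**Lemma 3.3.** *Let $p,q,z\in C$ be noncollinear. In their plane, form the wedges about $z$ with $\varphi(p)=0$ and $\varphi(q)=\beta\in(0,\pi)$. Then either all points of $W^+$ near $z$ lie in $A(q,p)$, or all points of $W^-$ near $z$ lie in $A(p,q)$.*

*Proof.* Take $p'$ from Lemma 3.2. If $p'=q$, both conclusions hold. If $q\in(z,p')$, then $q\gg_up'$ for $u$ near $z$ by Lemma 3.1(b), and the first conclusion holds. If $p'\in(z,q)$, the second holds in the same way. □

We can now show that comparisons are governed by hyperplanes.

**Lemma 3.4.** *For $p\ne q$ there is a unique affine function $a_{qp}$ with gradient of length one such that $A(q,p)$ is a dense subset of $C\cap\{a_{qp}>0\}$ and $A(p,q)$ is a dense subset of $C\cap\{a_{qp}<0\}$. It depends continuously on $(p,q)$, and $a_{qp}(q)>0>a_{qp}(p)$.*

*Proof.* The main point is to exclude, for every pair $p\ne q$, the configuration

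$$z_1,z_2\in A(q,p),\qquad z_0\in(z_1,z_2)\cap A(p,q). \tag{8}$$

*Case 1: $p$ and $q$ lie in one open half-plane bounded by a line $\ell$, and the points $z_i$ lie on $\ell$.* Let $o$ be the intersection of $\ell$ with the line $pq$, if there is one. For $z\in\ell\cap C$ with $z\ne o$, form the wedges of Lemma 3.3. Near $z$, one half of $\ell$ lies in $W^+$ and the other in $W^-$. Lemma 3.3 therefore shows that

$$\ell\cap(A(q,p)\cup A(p,q))\ \text{ is dense in }\ \ell\cap C. \tag{9}$$

Let $h_p,h_q$ be the distances of $p,q$ from $\ell$. The half of $\ell$ in $W^+$ has direction

$$e(z)=h_p(q-z)-h_q(p-z).$$

This vector is constant if $h_p=h_q$, and equals $(h_p-h_q)(o-z)$ otherwise.

Suppose that $u\in A(q,p)$ and $v\in A(p,q)$ lie on $\ell$, and that $o\notin(u,v)$. We claim that on $(u,v)$ the vector $e$ points from $v$ towards $u$. Suppose that it points the other way. Going from $u$ to $v$, let $z$ be the first point of the closure of $\ell\cap A(p,q)$. Then $z\in(u,v)$. Points of $A(p,q)$ accumulate at $z$ from within $W^+$, while the points of $\ell\cap W^-$ near $z$ are not in $A(p,q)$. This contradicts Lemma 3.3 and proves the claim.

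Now assume (8). There are three possibilities.

* If $o\notin(z_1,z_2)$, or $o$ does not exist, then $e$ has constant direction on $(z_1,z_2)$. This contradicts the claim for one of the pairs $z_1,z_0$ and $z_2,z_0$.
* If $o\in(z_1,z_2)$ and $p\in(o,q)$, then $p\in\operatorname{conv}\{q,z_1,z_2\}$. This contradicts Lemma 3.1(a).
* If $o\in(z_1,z_2)$ and $q\in(o,p)$, then $e$ points towards $o$. We may assume $o\in(z_1,z_0]$. This contradicts the claim for $u=z_2$ and $v=z_0$.

*Case 2: the general case.* Assume (8). This is an open condition and $d\ge3$, so we may assume that $p,q,z_1,z_2$ span a three-dimensional affine space $L$. Let $\ell$ be the line $z_1z_2$. Form the wedges about $\ell$ with $\varphi(p)=0$ and $\varphi(q)=\beta\in(0,\pi)$. Choose a vector $e$ pointing from $\ell$ into $W^+$, and put $\ell_s=\ell+se$.

For $s$ in a small open interval about $0$, the points $z_i+se$ satisfy (8), and $e$ still points into the corresponding wedge $W_s^+$ about $\ell_s$. Let $p_s$ be the point given by Lemma 3.2 for the axis $\ell_s$. It lies in the open half-plane bounded by $\ell_s$ that contains $q$. For $z\in\ell_t\cap C$ we have

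$$p_s\gg_zp\quad(s<t),\qquad p\gg_zp_s\quad(s>t). \tag{10}$$

We use W. H. Young's argument on cluster values. If $p_t$ is not a cluster value of $p_s$ as $s\downarrow t$, there are a rational ball $B\ni p_t$ and a rational $t'>t$ such that $p_s\notin B$ for $t<s<t'$. The pair $(B,t')$ determines $t$, so there are only countably many such $t$. The same is true for $s\uparrow t$. Choose $t$ so that $p_t$ is a cluster value from both sides.

By (10) and openness, neither $p_t\gg_zp$ nor $p\gg_zp_t$ holds at any $z\in\ell_t\cap C$. Hence $p_t\ne q$. By transitivity, no point of $\ell_t$ near $z_1+te$ or $z_2+te$ lies in $A(p_t,q)$, and no point of $\ell_t$ near $z_0+te$ lies in $A(q,p_t)$. By (9), the configuration (8) occurs on $\ell_t$ for the pair $p_t,q$. This contradicts Case 1.

*Conclusion.* By Lemma 3.3, $A(q,p)\cup A(p,q)$ is dense in $C$. Both sets are nonempty by Lemma 3.1(b). The union of the segments with endpoints in $A(q,p)$ is open and misses $A(p,q)$, so it lies in the closure of $A(q,p)$.

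Thus the closures in $C$ of $A(q,p)$ and $A(p,q)$ are convex, cover $C$, and have disjoint interiors. A separating hyperplane gives $a_{qp}$. It is clearly unique, and $a_{pq}=-a_{qp}$.

If $a_{qp}(q)\le0$, then $q$ is a limit of points of $A(p,q)$, and (O2) gives $p=q$. So $a_{qp}(q)>0$, and likewise $a_{qp}(p)<0$.

Finally, let $(p_k,q_k)\to(p,q)$. The functions $a_{q_kp_k}$ vanish somewhere on $[p_k,q_k]$, so their coefficients are bounded. By openness of $\gg$, any limit of them is nonnegative on $A(q,p)$ and nonpositive on $A(p,q)$. Hence it is $a_{qp}$. □

Write $y\ge_zx$ if $y=x$ or $a_{yx}(z)\ge0$. Any two points are comparable. Denote the strict part of this relation by $>_z$ and its symmetric part by $\sim_z$. The relation $\ge_z$ is closed. By Lemmas 3.1(b) and 3.4,

$$y>_zx\qquad\text{if } x\ne z \text{ and } y\in[z,x). \tag{11}$$

**Lemma 3.5.** *The relation $\ge_z$ is transitive, and the sets $\{y:y\ge_zx\}$ are compact. If $x\ne z$, every open ray from $z$ contains a point $y\sim_zx$.*

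*Proof.* If $y_k\ge_zx$ and $y_k\ne x$, Lemma 3.4 gives $z_k\to z$ with $y_k\succ_{z_k}x$. So compactness follows from (O2). On a ray from $z$, the points near $z$ satisfy $y>_zx$, and the ray eventually leaves every compact subset of $C$. Connectedness gives the last assertion.

The set $A(w,y)\cap A(y,x)$ is dense in $C\cap\{a_{wy}>0,\ a_{yx}>0\}$ and is contained in $A(w,x)$. Perturbing $z$, we obtain two facts.

(i) If $w\ge_zy\ge_zx$ and one of the two relations is strict, then $w\ge_zx$.

(ii) If $\{a_{wy}=0\}$ and $\{a_{yx}=0\}$ are different hyperplanes through $z$, then $w\sim_zx$.

Let $x,x'$ be distinct points of one open ray from $z$. We show that the compact set $Y=\{y:y\sim_zx,\ y\sim_zx'\}$ is empty. By (11), $Y$ misses the closed ray. Suppose that $Y\neq\emptyset$, and take a plane containing the ray and meeting $Y$. In this plane choose $y\in Y$ making the least angle at $z$ with the ray.

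Use Lemma 3.2 to rotate $y$ about $z$ towards the ray through a small angle, obtaining $y'$. Then $a_{y'y}(z)=0$, and the zero line of $a_{y'y}$ in the plane passes between $y$ and $y'$. On the other hand, $a_{yx}$ and $a_{yx'}$ vanish at $z$ but not at $y$. For a small enough angle, (ii) therefore gives $y'\in Y$. This contradicts the choice of $y$.

Now suppose that $w\ge_zy\ge_zx$ and $x>_zw$. By (11), $x\ne z$. Take $x'$ slightly beyond $x$ on the ray from $z$, so that $x>_zx'>_zw$. By (i), $x\ge_zy$, $x'\ge_zy$ and $y\ge_zx'$. Thus $y\in Y$, a contradiction. □

**Lemma 3.6.** *There is a Bregman function $g$ on $C$ such that, for all $x\ne y$,*

$$A(y,x)\ \text{ is a dense subset of }\ \{z\in C:D(z,y)<D(z,x)\}. \tag{12}$$

*If another Bregman function $\tilde g$ satisfies $\tilde D(z,y)<\tilde D(z,x)$ whenever $z\in A(y,x)$, then $\tilde g-cg$ is affine for some $c>0$.*

*Proof.* We construct affine functions $U_x$, $x\in C$, such that

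$$U_y-U_x\ \text{ is a positive multiple of }\ a_{yx}\qquad(x\ne y). \tag{13}$$

Fix $z_0\in C$. For $b\ne z_0$ put $\Omega=\{y:y\ge_{z_0}b\}$ and $\Sigma=\{y:y\sim_{z_0}b\}$.

*Step 1: construction on $\Sigma$.* Let $x,y,w\in\Sigma$ be distinct. The functions $a_{yx},a_{wy},a_{xw}$ vanish at $z_0$. By transitivity at points near $z_0$, they all vanish wherever they are all nonnegative. By Stiemke's lemma, some combination of them with positive coefficients is zero.

No two of them are proportional. Otherwise all three would be, and two would be equal, say $a_{wy}=a_{yx}$. But $a_{wy}(y)<0<a_{yx}(y)$.

Put $e_y=a_{yb}$ for $y\in\Sigma\setminus\{b\}$. For distinct $x,y$ in this set, there is thus a unique $\kappa(y,x)>0$ such that $a_{yx}$ is a positive multiple of $\kappa(y,x)e_y-e_x$. Moreover $\kappa(x,y)=1/\kappa(y,x)$. If $e_x,e_y,e_w$ are linearly independent, the linear dependence of $a_{yx},a_{wy},a_{xw}$ gives

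$$\kappa(y,x)\,\kappa(w,y)\,\kappa(x,w)=1. \tag{14}$$

The functions $e_y$ span a space of dimension $d\ge3$. Otherwise they would all vanish on a line through $z_0$. By Lemma 3.5 this line contains some $y\in\Sigma\setminus\{b\}$, and $e_y(y)>0$.

Hence, if $e_x,e_y,e_w$ are dependent, we can choose $e_v$ outside their span. Multiplying (14) for the triples $(x,y,v)$, $(y,w,v)$ and $(w,x,v)$ gives (14) for $(x,y,w)$. It follows that $\kappa(y,x)=t(y)/t(x)$ for some positive function $t$. Now $U_b=0$ and $U_y=t(y)e_y$ satisfy (13) on $\Sigma$.

*Step 2: extension to $\Omega$.* The set $G=\operatorname{conv}\Omega$ is a compact subset of $C$. Fix $x\in\Omega\setminus\Sigma$, and let $\ell$ be a line that meets $C$ and misses $G$. We claim that

$$\text{some } y\in\Sigma \text{ satisfies } y\sim_zx \text{ for all } z\in\ell\cap C. \tag{15}$$

Work in a three-dimensional affine space containing $\ell$ and $x$, and measure angles about $\ell$ from $x$. The points $y$ with $y\sim_zx$ for all $z\in\ell\cap C$ form a compact set, which misses $\ell$ by (11). By Lemma 3.2, this set contains a point $x_\beta$ of each angle $\beta\in[0,\pi)$, with $x_0=x$.

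The point $x_\beta$ is unique. Indeed, for two such points $w\ne w'$, the function $a_{ww'}$ would vanish on $\ell$ and take both signs in one half-plane bounded by $\ell$. Hence $\beta\mapsto x_\beta$ is continuous. The compact convex set $G$ contains $x$ and misses $\ell$, so it misses the closed half-plane of angle $\pi$. Thus $x_\beta\notin G$ for $\beta$ near $\pi$. The path therefore crosses $\Sigma$, which proves (15).

Every $z\in C\setminus G$ lies on a line that misses $G$. So we may define $u(z)=U_y(z)$, where $y\in\Sigma$ and $y\sim_zx$. By transitivity and Step 1, this value does not depend on $y$. By (15), $u$ is affine on $\ell\cap C$ for every line $\ell$ that misses $G$.

Near a given point of $C\setminus G$, the function $u$ is therefore affine along all directions in some nonempty open set. In coordinates given by a basis from this set, $u$ is affine in each variable, so it is a polynomial. Its Hessian form vanishes on an open set of directions, so it is zero. Thus $u$ is locally affine. Since $C\setminus G$ is connected, $u$ is the restriction of an affine function $U_x$.

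For $x,y\in\Omega$ and $z\in C\setminus G$, transitivity shows that $y\ge_zx$ if and only if $U_y(z)\ge U_x(z)$. For $x\ne y$, the hyperplane $\{a_{yx}=0\}$ meets $C$, and hence meets the open set $C\setminus G$. So (13) holds on $\Omega$.

*Step 3: uniqueness and extension to $C$.* Condition (13) gives $U_y(y)>U_x(y)$ for $x\ne y$. So no $U_y$ is a convex combination of two others, and no three of the $U_y$ are collinear.

If $\tilde U$ also satisfies (13), then $\tilde U_y-\tilde U_x=c(x,y)(U_y-U_x)$ with $c(x,y)>0$. Summing around a triangle shows that $c$ is the same on its three sides. Hence $c$ is constant. The family $U$ is therefore determined by the normalization $U_p=0$, $U_q=a_{qp}$, for two fixed points $p\ne q$.

As $b$ varies, the sets $\Omega$ containing $p$ and $q$ are nested and cover $C$. Their normalized families agree, and together they satisfy (13) on $C$.

*Step 4: the function $g$.* The mapping $y\mapsto U_y$ is continuous. To see this at a given point, choose two other points $x\ne w$ and write

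$$U_y=U_x+s\,a_{yx}=U_w+t\,a_{yw}.$$

The functions $a_{yx}$ and $a_{yw}$ are linearly independent and continuous in $y$. So $s$ and $t$ are continuous in $y$.

Put $g(z)=U_z(z)=\max_xU_x(z)$. The maximum is attained only at $x=z$, so $g$ is strictly convex. The gradients of the $U_x$ form a continuous selection of $\partial g$, so $g$ is of class $C^1$. We have $D(z,x)=g(z)-U_x(z)$, and (12) follows from (13) and Lemma 3.4.

It remains to check that the sublevel sets are compact. Let $m(z)=\sup_xD(z,x)$. By Lemma 3.5, $\{x:D(z,x)\le r\}$ is compact for $r<m(z)$. Thus $D(z,x)\to m(z)$ as $x$ leaves the compact subsets of $C$.

Suppose that $m(z)<\infty$, and take $v\ne0$ with $z\pm v\in C$. The function $D(z+v,\cdot)+D(z-v,\cdot)-2D(z,\cdot)$ is constant, so $m(z\pm v)<\infty$. Therefore

$$D(z-v,x)-D(z+v,x)=2\langle v,\nabla g(x)\rangle+\text{const}$$

has the same limit at both ends of the chord $C\cap(z+\mathbb Rv)$. But it is strictly increasing along that chord. Hence $m(z)=\infty$, and $g$ is a Bregman function.

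Finally, the tangent affine functions of $\tilde g$ satisfy (13), so the last assertion follows from Step 3. □

## 4. Relaxation-Type Algorithms in Euclidean Spaces

We first show that continuity of the method supplies (O3).

**Lemma 4.1.** *Let $M$ be a relaxation method whose orbits are acyclic and stable. Write $y\succ_zx$ if a nonconstant finite orbit for $z$ leads from $x$ to $y$. Then* (O1)–(O3) *hold.*

*Proof.* Conditions (O1) and (O2) follow from the definitions. Let $x\ne y$, and let $Q\subset C$ be a compact neighborhood of $\{x,y\}$. Choose $r>0$ so that the closed $r$-neighborhood of $Q$ lies in $C$. Put $h(n)=\max_Q\langle\cdot,n\rangle+r$ and

$$\mathcal F=\{H(n,t):\ |n|=1,\ \min\nolimits_Q\langle\cdot,n\rangle\le t\le h(n)\}.$$

This is a compact family of half-spaces meeting $C$.

For $u\in Q$ and $H\in\mathcal F$, the numbers $\operatorname{dist}(R_H^ku,H)$ are nonincreasing in $k$. By stability the iterates have a cluster point $w\in C$. By continuity $\operatorname{dist}(R_Hw,H)=\operatorname{dist}(w,H)$, so $w\in H$. Dini's theorem now gives

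$$\varepsilon_k:=\max_{u\in Q,\ H\in\mathcal F}\operatorname{dist}(R_H^ku,H)\to0.$$

Consider $k$ with $\varepsilon_k<r$. For $u,v\in Q$, let $\Gamma_k(u,v)$ be the set of normals $n$ of those $H\in\mathcal F$ for which $R_H^ku=v$. The graph of $\Gamma_k$ is compact. To see that its values are nonempty, define

$$f(sn)=R^k_{H(n,\,(1-s)\langle u,n\rangle+sh(n))}\,u-v\qquad(0\le s\le1,\ |n|=1).$$

At $s=0$ the right side equals $u-v$ for every $n$. So $f$ is well defined and continuous on the unit ball. For $|n|=1$ we have $\langle f(n),n\rangle\ge r-\varepsilon_k>0$. By Brouwer's theorem $f$ has a zero.

If $u\ne v$, $n\in\Gamma_k(u,v)$, $z\in C$ and $\langle z-v,n\rangle>\varepsilon_k$, then $z$ is interior to the corresponding half-space, so $v\succ_zu$. Consequently every cluster point of vectors $n_k\in\Gamma_k(x,y)$ belongs to $N(x,y)$. In particular $N(x,y)\ne\emptyset$.

Suppose that $\langle z-y,n\rangle>0$ for all $n\in N(x,y)$. Then, for some large $k$, we have $\langle z-y,n\rangle>\varepsilon_k$ for all $n\in\Gamma_k(x,y)$. Since the graph of $\Gamma_k$ is compact, the same inequality holds for all triples near $(z,x,y)$. Hence $y\gg_zx$. □

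**Theorem 4.2.** *Let $M$ be a relaxation method, in the sense of Definition 2.2, on an open convex set $C\subset\mathbb R^d$ with $d\ge3$. The following are equivalent.*

1. *The orbits of $M$ are acyclic and stable.*
2. *There is a Bregman function $g$ on $C$ such that*
$$D(z,y)\le D(z,x)\qquad\text{whenever } y\in M(x,H)\text{ and } z\in H\cap C. \tag{16}$$

*The function $g$ is unique up to a positive factor and an additive affine function.*

*Proof.* Assume 1, and take $g$ from Lemmas 4.1 and 3.6. Let $y\in M(x,H)$ with $y\ne x$. The open set $C\cap\operatorname{int}H$ misses $A(x,y)$, by (O1). By (12), $D(z,y)\le D(z,x)$ on this set, and hence on $C\cap H$.

Assume 2. By (4), the inequality in (16) is strict if $y\ne x$ and $z\in\operatorname{int}H$. So the orbits are acyclic. They are stable by Lemma 2.4. The same strictness shows that any function satisfying (16) meets the condition in the uniqueness part of Lemma 3.6. □

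**Corollary 4.3.** *Let $d\ge3$, and let $M$ be a relaxation method on $C\subset\mathbb R^d$ whose orbits are acyclic and stable.*

(a) *If $C=\mathbb R^d$, every $y\in M(x,H(n,t))$ satisfies $\nabla g(y)=\nabla g(x)+sn$ for some $s\ge0$.*

(b) *If $x_{k+1}\in M(x_k,H_k)$ and all the $H_k$ contain one nonempty open set $V\subset C$, then $\{x_k\}$ converges in $C$. If $x_{k+1}=R_{H_k}x_k$ for all $k$, the limit lies in every half-space that is used infinitely often.*

*Proof.* An affine function that is nonnegative on $H(n,t)$ has gradient $sn$ with $s\ge0$. So (a) follows from (4) and (16).

In (b), the sequence lies in a compact subset of $C$, and $\lim_kD(z,x_k)$ exists for each $z\in V$. Two cluster points $x,y$ satisfy $D(\cdot,x)=D(\cdot,y)$ on $V$, so they coincide by (4). In the last case the limit $x$ satisfies $R_Hx=x$ by continuity, so $x\in H$. □

## 5. Proximal-Type Algorithms in Banach Spaces

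A *kernel* on $C\subset E$ is a mapping $K:C\times C\to E^*$ with the following properties:

* $K(x,x)=0$, and $\langle y-x,K(y,x)\rangle>0$ for $y\ne x$;
* for every finite-dimensional subspace $L$ and every $u\in L$, the function $\langle u,K(\cdot,\cdot)\rangle$ is continuous on $(C\cap L)^2$.

A *proximal orbit for $z\in C$* is a sequence in $C$ such that

$$0\in K(x_{k+1},x_k)+r_kT_kx_{k+1},$$

where $r_k>0$ and each $T_k\subset E\times E^*$ is maximal monotone with $0\in T_kz$. A step from $x$ to $y$ is possible if and only if

$$\langle z-y,K(y,x)\rangle\ge0. \tag{17}$$

Necessity follows from monotonicity. For sufficiency, take the normal cone operator of $\{u:\langle u-y,K(y,x)\rangle\ge0\}$.

We call the proximal orbits *finitely stable* if Definition 2.3 holds whenever the points $z_k$ and the orbits lie in one finite-dimensional subspace.

**Theorem 5.1.** *Let $E$ be a real Banach space of dimension at least three, and let $K$ be a kernel on an open convex set $C\subset E$. The following are equivalent.*

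1. *The proximal orbits are acyclic and finitely stable.*
2. *There are a Bregman function $g$ on $C$ and numbers $\lambda(y,x)>0$ such that*
$$\lambda(y,x)\,\langle z-y,K(y,x)\rangle\le D(z,x)-D(z,y)\qquad(x,y,z\in C). \tag{18}$$

*If $C=E$, then* (18) *is equivalent to*

$$\lambda(y,x)K(y,x)=\nabla g(y)-\nabla g(x). \tag{19}$$

*Proof.* Assume 1, and fix $p\ne q$ in $C$. Let $L$ be a finite-dimensional subspace of dimension at least three containing $p$ and $q$, with any Euclidean structure. On $C\cap L$, write $y\succ_zx$ if a chain of one or more steps in $C\cap L$, each satisfying (17) strictly, leads from $x$ to $y$.

Conditions (O1) and (O2) hold by assumption. The normalized restriction of $K(y,x)$ to $L$ belongs to $N(x,y)$, and strict inequality in (17) is an open condition. So (O3) holds.

Lemma 3.6 gives a Bregman function $g_L$ on $C\cap L$ for which (17) implies $D(z,y)\le D(z,x)$. As in Theorem 4.2, it is the only such function with $g_L(p)=0$, $\nabla g_L(p)=0$ and $g_L(q)=1$. Hence the functions $g_L$ are compatible, and they define a strictly convex function $g$ on $C$. Its directional derivative at $x$ is a linear functional $F(x)$ on $E$, with $F(p)=0$. Define $D$ using $F$.

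Fix $x\ne y$, and put $a(z)=D(z,x)-D(z,y)$ and $b(z)=\langle z-y,K(y,x)\rangle$. The convex set $\{(a(z),b(z)):z\in C\}$ misses the open quadrant $\{a<0,\ b>0\}$. Separation in $\mathbb R^2$ gives $\alpha,\beta\ge0$, not both zero, such that $\alpha a\ge\beta b$ on $C$. Since $b$ takes positive values, $\alpha>0$. Since $a(x)<0$, also $\beta>0$. This proves (18) with $\lambda=\beta/\alpha$. For $x=y$, take $\lambda=1$.

The affine function $a-\lambda b$ is nonnegative on the open set $C$, so it is continuous. Taking $x=p$ shows that $F(y)\in E^*$. Thus $g$ is a finite supremum of continuous affine functions on an open convex subset of a Banach space. So $g$ is continuous, and it is a Bregman function with $\nabla g=F$.

Assume 2. For $x\ne y$, the affine function $a-\lambda b$ is nonnegative on $C$ and positive at $y$. Since $C$ is open, it is positive throughout $C$. So every nontrivial step satisfying (17) strictly decreases $D(z,\cdot)$. The orbits are therefore acyclic, and they are finitely stable by Lemma 2.4.

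Finally, an affine function that is nonnegative on all of $E$ is constant. The last assertion thus follows from (4). □

**Remark 5.2.** Let $C=E$. Suppose, in addition to condition 1, that the sequences $\{y_k\}$ of Definition 2.3 are bounded even when the orbits are not confined to a finite-dimensional subspace. Then $\{y:D(z,y)\le r\}$ is bounded, so $g$ is a Bregman function in the sense of [15]. Indeed, choose $x$ with $D(z,x)>r$. By (12), any points $y_k$ of this set can be reached from $x$ by orbits for points $z_k\to z$.

When $C\ne E$, (18) cannot in general be improved to (19). On the positive orthant, $K(y,x)=(1-x_i/y_i)_i$ satisfies (18) with $\lambda=1$ and $g(x)=\sum_ix_i\log x_i$, because $\log t\ge1-1/t$. It does not satisfy (19).

The second formula in (1) is forced as well.

**Corollary 5.3.** *Let $C=E$, and let $E$ and $K$ satisfy the conditions of Theorem 5.1. Let $m:E\times E\to E$ be any mapping with $m(x,x)=x$. After a proximal step from $x$ to $y$, allow the next iterate to be either $y$ or $m(x,y)$. If these orbits are still acyclic, then*

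$$\nabla g(m(x,y))=\alpha\nabla g(x)+(1-\alpha)\nabla g(y)\qquad\text{for some }\alpha=\alpha(x,y)\le1.$$

*Proof.* We may assume that $w=m(x,y)$ differs from $x$, so that $y\ne x$. Suppose that $K(x,w)$ is not a negative multiple of $K(y,x)$. Then the half-spaces $\{z:\langle z-y,K(y,x)\rangle\ge0\}$ and $\{z:\langle z-x,K(x,w)\rangle\ge0\}$ have a common point $z$. By (17), $x,w,x,w,\dots$ is an orbit for $z$, a contradiction. The conclusion now follows from (19). □

## 6. Applications

Our first application is a converse to Bregman's method of successive projections [6].

**Corollary 6.1.** *Let $\dim E\ge3$, and let $\Delta:E\times E\to[0,\infty)$ vanish exactly on the diagonal. Suppose that $\Delta(\cdot,x)$ is convex and Gâteaux differentiable, and that its derivative $K(y,x)$ has the continuity property of a kernel. Call a sequence an orbit for $z$ if each $x_{k+1}$ minimizes $\Delta(\cdot,x_k)$ over some closed convex set containing $z$.*

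*If these orbits are acyclic and finitely stable, there is a Bregman function $g$ on $E$ such that*

$$\operatorname*{arg\,min}_{y\in Q}\Delta(y,x)=\operatorname*{arg\,min}_{y\in Q}D(y,x)$$

*for every $x\in E$ and every closed convex set $Q$.*

*Proof.* We have $K(x,x)=0$ and $\langle y-x,K(y,x)\rangle\ge\Delta(y,x)$, so $K$ is a kernel. A point $y\in Q$ minimizes $\Delta(\cdot,x)$ over $Q$ if and only if (17) holds for all $z\in Q$. Hence the orbits are exactly the proximal orbits, and (19) holds. The two minimization problems therefore have the same optimality condition. □

The second application is a nonlinear relative of Kakutani's theorem. It shows that a continuous, proper, strict Lyapunov function for a relaxation method is a rescaled Bregman distance.

**Corollary 6.2.** *Let $M$ be a relaxation method on $C\subset\mathbb R^d$, $d\ge3$. Let $\Phi:C\times C\to[0,\infty)$ be continuous and vanish exactly on the diagonal. Suppose that $\{x\in C:\min_{z\in Q}\Phi(z,x)\le r\}$ is compact for every nonempty compact $Q\subset C$ and every $r>0$. Suppose also that*

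$$\Phi(z,y)<\Phi(z,x)\qquad\text{whenever } y\in M(x,H)\setminus\{x\}\text{ and } z\in C\cap\operatorname{int}H.$$

*Then there is a Bregman function $g$ on $C$ such that $\Phi(z,x)=\psi_z(D(z,x))$, where each $\psi_z$ is strictly increasing.*

*Proof.* The assumptions on $\Phi$ make the orbits acyclic and stable. Let $g$ be given by Lemmas 4.1 and 3.6. If $x\ne y$ and $D(z,y)\le D(z,x)$, then $z$ is a limit of points of $A(y,x)$. Hence $\Phi(z,y)\le\Phi(z,x)$.

If $D(z,y)<D(z,x)$, choose $x'\in(x,z)$ with $D(z,y)\le D(z,x')$. By Lemma 3.1(b), $\Phi(z,y)\le\Phi(z,x')<\Phi(z,x)$. □

## 7. Appendix

We show that Theorems 4.2 and 5.1 fail in dimension two. The example uses the antinorm of a normed plane; see [18].

**Proposition 7.1.** *Let $E$ be a smooth, strictly convex normed plane which is not Euclidean, and let $J$ be its normalized duality mapping. Metric projection onto half-planes is a relaxation method, and $K(y,x)=J(y-x)$ is a kernel. In both cases the orbits are acyclic and stable, but no Bregman function satisfies* (16) *or* (18).

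*Proof.* The mapping $J$ is a homeomorphism, which gives the required continuity. For $x\ne y$, the point $y$ is the metric projection of $x$ onto $\{z:\langle z-y,J(y-x)\rangle\ge0\}$. Every nontrivial projection onto a half-plane has this form.

Let $S:E\to E^*$ be a skew-symmetric isomorphism, and put $\|u\|_a=\|Su\|_*$. This is a strictly convex norm. Put $v=y-x$ and $q=S^{-1}Jv$, so that $\langle q,Jv\rangle=0$. For all real $s$ and $t$,

$$\|sq+tv\|_a=\|sJv+tSv\|_*\ge\frac{|\langle v,sJv\rangle|}{\|v\|}=\|sq\|_a.$$

By strict convexity, $t\mapsto\|sq+tv\|_a$ is strictly increasing on $[0,\infty)$. If $\langle z-y,Jv\rangle\ge0$, then $z-y=sq+tv$ with $t\ge0$, and $z-x=sq+(t+1)v$. Hence $\|z-y\|_a<\|z-x\|_a$. So the orbits are acyclic and stable.

Suppose that $g$ satisfies (16) or (18), and put $F=\nabla g-\nabla g(0)$. By (4), $F(x+v)-F(x)$ is a positive multiple of $Jv$ for all $x$ and all $v\ne0$. If $v,w$ are linearly independent, then so are $Jv,Jw$, and

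$$F(v+w)-F(v)-F(w)\in\mathbb RJv\cap\mathbb RJw=\{0\}.$$

By continuity $F$ is linear. It is therefore the gradient of a positive definite quadratic form. Since $Fv$ is parallel to $Jv$, this form is constant on the unit circle of $E$. Thus $E$ is Euclidean, a contradiction. □
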